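# Generating the Efficient Outcome Set of a Multiple Objective Linear Program: A Quasi-Polynomial Algorithm and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcome set-based methods for multiple objective linear programming rest on the expectation that a small efficient outcome set should be cheap to generate. We determine how far this holds when the number $p$ of objectives is part of the input. Suppose that a rational problem with a nonempty compact feasible set has encoding length $L$, and that its efficient outcome set has dimension $k$, $M$ faces and $N$ extreme points. We give an algorithm that generates all of these faces in time $(ep/(k+1))^{k+1}\,M\,\mathrm{poly}(L,N)$, without knowing $k$, $M$ or $N$. This time is always at most $(L+M)^{O(\log(M+1))}$. For fixed $k$ it is polynomial in $L$ and $N$, however many objectives there are. Conversely, under the Exponential Time Hypothesis, no algorithm runs in time $(L+M)^{o(\log(L+M))}$. Under the Strong Exponential Time Hypothesis, the exponent of $p$ is optimal up to an additive constant. The same quasi-polynomial upper bound and conditional lower bound hold for listing the efficient faces of the decision set and the bounded faces of a pointed polyhedron.

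**Key words:** Efficient set, Exponential Time Hypothesis, Multiple objective linear programming, Outcome set, Output-sensitive complexity

## 1. Introduction and motivation

A multiple objective linear program has the form

$$\text{(MOLP)}\qquad \text{VMAX: } Cx,\quad \text{s.t. } x\in X,$$

where $C$ is a $p\times n$ matrix and $X\subseteq\mathbb R^n$ is a nonempty polytope. The vector maximization approach seeks to give the decision maker the whole efficient set, which is a union of faces. Early algorithms generate these faces in the decision set $X$ [1–3]. Later ones work in the *outcome set* $Y^==\{Cx\mid x\in X\}$ [4, 5].

Benson [5] argued that the efficient outcome set $Y_E^=$ is typically much simpler than the efficient decision set, and should therefore be easier to generate. His Outer Approximation Algorithm and its descendants [6–8] are now standard. These algorithms, however, construct an auxiliary $p$-dimensional polyhedron, whose size can be very different from that of $Y_E^=$. For instance, Benson's polytope has $2^p$ vertices when $Y_E^=$ is a single point. This leaves a basic question. *How much work is needed to generate $Y_E^=$, measured against the size of $Y_E^=$ itself?*

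Partial answers are known. For each fixed $p$, Bökler and Mutzel [9] showed that the efficient extreme points can be generated in output-polynomial time; see also [10]. The degree of their polynomial grows linearly with $p$. When $p$ is part of the input, the theorem of Khachiyan et al. [11] on vertices of polyhedra implies that time polynomial in the input and the number of efficient extreme points is impossible, unless $\mathrm P=\mathrm{NP}$. That result does not address the size of the efficient set as a complex of faces, since few extreme points can span exponentially many faces.

In this article we answer the question when size is measured by the number $M$ of efficient faces. Let $k$ be the dimension of $Y_E^=$, let $N$ be the number of efficient extreme points, and let $L$ be the encoding length of the data. There are three main results.

First, $Y_E^=$ can be generated in time

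$$\left(\frac{ep}{k+1}\right)^{k+1} M\cdot\mathrm{poly}(L,N), \tag{1}$$

where $e$ is Euler's number and the degree of the polynomial is an absolute constant. This is quasi-polynomial in $L+M$. It also extends the output-polynomiality theorem of [9] from a fixed number of objectives to a fixed dimension of the efficient set.

Second, under the Exponential Time Hypothesis (ETH), time $(L+M)^{o(\log(L+M))}$ is impossible. Thus, under ETH, the optimal exponent has order $\log(L+M)$. Under the Strong Exponential Time Hypothesis (SETH), the exponent of $p$ in (1) cannot be lowered by more than an additive constant.

Third, unless $\mathrm P=\mathrm{NP}$, the classical task of listing the efficient extreme points together with only the *maximal* efficient faces has no output-polynomial algorithm.

The closest earlier work concerns the bounded faces of a polyhedron. Herrmann, Joswig and Pfetsch [12] compute them from given vertex–facet incidences. Eppstein and Löffler [13] show that if a polyhedron is given by $m$ inequalities and its bounded faces have dimension at most $k$, then its vertices can be found with $O(m^k)$ linear programs. The use of this dimension as a parameter is theirs. Their bound counts the inequalities of the polyhedron, whereas an outcome set is a projection whose inequalities are unknown and may be exponentially many. Our lower bound applies to their problem too.

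Several ingredients are borrowed. Reduction to subproblems with few objectives is studied in [14, 15], where the number of objectives is controlled by the dimension of the decision space. Improving an inner approximation by weighted sums is the idea of [7, 8], and listing faces by closures follows [16]. Our reduction combines a concave penalty for fractional points, in the spirit of [17], with the familiar grouping of Boolean variables; see, e.g., [18]. Kobayashi, Kurita and Wasa [19] recently obtained a quasi-polynomial ETH lower bound for hypergraph dualization by a different construction.

Section 2 develops the geometry. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Theoretical prerequisites

Throughout, $X=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}$ is nonempty and compact, and $A,b,C$ are rational with total encoding length $L$. Running times count bit operations of deterministic algorithms. We use the polynomial solvability of linear programming freely.

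Write $[p]=\{1,\dots,p\}$. For a nonempty polytope $Z\subseteq\mathbb R^p$ and $w\in\mathbb R^p$, let $Z(w)$ be the set of maximizers of $\langle w,\cdot\rangle$ over $Z$. Faces are nonempty, and $Z$ counts as a face of itself. The notation $w>0$ means that every component of $w$ is positive.

A point $y\in Z$ is *efficient* if no $y'\in Z$ satisfies $y'\ge y$ and $y'\neq y$. It is *weakly efficient* if no $y'\in Z$ satisfies $y'>y$. A point $x\in X$ is (weakly) efficient if $Cx$ is so in $Y^=$. A face is efficient if all of its points are. We use the classical theorem that a point of a polytope $Z$ is efficient if and only if it lies in $Z(w)$ for some $w>0$ [20].

PROPOSITION 2.1. *The efficient faces of a polytope $Z$ are exactly the sets $Z(w)$ with $w>0$. The smallest face containing an efficient point is efficient.*

*Proof.* Each $Z(w)$ with $w>0$ is efficient. Every efficient point lies in such a face, which gives the second statement.

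Let $F=Z(a)$ be an efficient face. A relative interior point of $F$ lies in some $Z(w)$ with $w>0$, so $F\subseteq Z(w)$. For every $\varepsilon>0$ we then have $Z(w+\varepsilon a)=Z(w)\cap Z(a)=F$. For small $\varepsilon$, also $w+\varepsilon a>0$. □

Let $M(Z)$ be the number of efficient faces of $Z$, and let $k(Z)$ be their largest dimension. Put $M=M(Y^=)$ and $k=k(Y^=)$. Then

$$k+1\le\min\{p,N\},\qquad 2^{k+1}-1\le M\le N^{k+1}. \tag{2}$$

Indeed, an efficient face lies in a hyperplane. A $k$-dimensional polytope has at least $k+1$ vertices and at least $2^{k+1}-1$ faces. Finally, each efficient face is determined by a list of $k+1$ of its vertices, with repetitions allowed, that spans its affine hull.

For nonempty $S\subseteq[p]$, let $y_S$ denote the restriction of $y$ to the coordinates in $S$, and put $Z_S=\{y_S\mid y\in Z\}$. Thus $Y^=_S$ is the outcome set of the subproblem that retains only the objectives in $S$. Discarding objectives cannot make the efficient set more complex.

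THEOREM 2.1. *For every polytope $Z\subseteq\mathbb R^p$ and every nonempty $S\subseteq[p]$,*

$$M(Z_S)\le M(Z)\qquad\text{and}\qquad k(Z_S)\le k(Z).$$

*Proof.* Let $G$ be an efficient face of $Z_S$. Its inverse image $\widehat G=\{y\in Z\mid y_S\in G\}$ is a face of $Z$.

For $g\in G$, choose $y$ maximizing $\sum_{i\notin S}y_i$ subject to $y\in Z$ and $y_S=g$. Suppose that $y'\in Z$ and $y'\ge y$. Since $g$ is efficient in $Z_S$, we have $y'_S=g$. The choice of $y$ then forces $y'=y$. Hence $y$ is efficient in $Z$. The smallest face of $Z$ containing $y$ is efficient and is contained in $\widehat G$.

It follows that $G$ is the union of the projections of finitely many efficient faces of $Z$. One of these faces, call it $F$, satisfies $F_S\subseteq G$ and $\dim F_S=\dim G$. Therefore $\dim G\le\dim F\le k(Z)$.

Moreover, $G$ is the smallest face of $Z_S$ that contains $F_S$. Distinct faces $G$ thus receive distinct faces $F$, and $M(Z_S)\le M(Z)$. □

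Let $Z^{\le}=Z-\mathbb R^p_+$. This polyhedron has dimension $p$, so it is the intersection of its facet-defining halfspaces. The next result shows that these involve few objectives when the efficient set has low dimension.

THEOREM 2.2. *Let $\langle w,y\rangle\le\beta$ define a facet of $Z^{\le}$, and let $S$ be the support of $w$. Then $w_S>0$, and $Z_S(w_S)$ is an efficient face of $Z_S$ of dimension $|S|-1$. In particular, $|S|\le k(Z)+1$.*

*Proof.* Since $\langle w,\cdot\rangle$ is bounded above on $Z^{\le}$, we have $w\ge0$. The facet equals

$$Z(w)-\{u\in\mathbb R^p_+\mid u_S=0\},$$

and its projection onto $\mathbb R^S$ is $Z_S(w_S)$. The facet has dimension $p-1$, and the kernel of the projection has dimension $p-|S|$. Hence $\dim Z_S(w_S)\ge|S|-1$. Equality holds because $Z_S(w_S)$ lies in a hyperplane of $\mathbb R^S$. This face is efficient by Proposition 2.1, and Theorem 2.1 gives the last assertion. □

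REMARK 2.1. The number $k$ cannot be read off from the efficient sets of small subproblems. Let $Z$ be the convex hull of the negatives of the $p$ unit vectors. Every proper subproblem has a single efficient point, yet $k(Z)=p-1$. An algorithm that does not know $k$ therefore needs a separate stopping test.

We will also need to list the efficient faces of a polytope given by points.

PROPOSITION 2.2. *Let $V$ be a nonempty finite set of rational points, and let $Z=\operatorname{conv}V$. The efficient faces $G$ of $Z$ can be listed without repetition, each with the set $V\cap G$ and a rational $w>0$ such that $G=Z(w)$. Listing the first $t\ge1$ faces, or terminating if there are fewer, takes time at most $t$ times a polynomial in the encoding length of $V$. Each $w$ has polynomial encoding length.*

*Proof.* For nonempty $U\subseteq V$, let $\operatorname{cl}U$ be the set of points of $V$ in the smallest face containing $U$. A point $v\in V$ lies outside $\operatorname{cl}U$ exactly when the system

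$$\langle a,u\rangle=\beta\ \ (u\in U),\qquad \langle a,u\rangle\le\beta\ \ (u\in V),\qquad \langle a,v\rangle\le\beta-1$$

has a solution $(a,\beta)$. Thus closures can be computed in polynomial time.

By Proposition 2.1 and scaling, a set $U=\operatorname{cl}U$ represents an efficient face exactly when

$$w_i\ge1\ \ \text{for all }i,\qquad \langle w,u\rangle=\beta\ \ (u\in U),\qquad \langle w,v\rangle\le\beta-1\ \ (v\in V\setminus U)$$

is feasible. A solution supplies the required weight.

Start a queue with the empty set. On removing $U$ from the queue, compute $\operatorname{cl}(U\cup\{v\})$ for each $v\in V\setminus U$. Output and enqueue each resulting set that represents an efficient face and has not appeared before. Previous sets are kept in a binary trie.

Every efficient face $G$ is reached by adding points of $V\cap G$ one at a time, because all faces of $G$ are efficient. Processing one member of the queue takes polynomial time. □

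## 3. The subproblem algorithm

For rational $w\ge0$, let $\operatorname{lex}(w)$ be the point of $Y^=$ that lexicographically maximizes

$$(\langle w,y\rangle,\ y_1,\dots,y_p).$$

It is found by solving $p+1$ linear programs over $X$. It is an extreme point of $Y^=$, and it is efficient, since a dominating point would be lexicographically better. Every extreme point of $Y^=$ is the image of a vertex of $X$, so its encoding length is polynomial in $L$.

The algorithm maintains a set $V$ of efficient extreme points and an integer $s$. It examines all subproblems with at most $s$ objectives. It also examines the full problem, in order to decide whether $s$ is large enough.

*Subproblem Algorithm*

*Initialization step.* Set $V=\{\operatorname{lex}(0)\}$ and $s=1$.

*Iteration.* Put $Z=\operatorname{conv}V$ and perform the following steps.

*Step 1.* For each nonempty $S\subseteq[p]$ with $|S|\le s$, and for $S=[p]$, list the efficient faces of $Z_S$ by Proposition 2.2. As soon as a face is listed, extend its weight by zeros to $w\in\mathbb R^p$ and test whether

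$$\max_{y\in Y^=}\langle w,y\rangle=\max_{v\in V}\langle w,v\rangle. \tag{3}$$

At the first failure of (3), add $\operatorname{lex}(w)$ to $V$ and begin a new iteration.

*Step 2.* If $k(Z)\ge s$, increase $s$ by one and begin a new iteration. The value $k(Z)$ is known from the case $S=[p]$ of Step 1.

*Step 3.* Output $V$ and the efficient faces of $Z$, each with its extreme points and its weight, and stop.

THEOREM 3.1. *The Subproblem Algorithm stops after at most $N+k$ iterations, and $s\le k+1$ throughout. It outputs exactly the efficient extreme points and the efficient faces of $Y^=$.*

*Proof.* A failure of (3) adds a new efficient extreme point to $V$. This happens at most $N-1$ times.

Suppose that Step 2 increases $s$. Then some efficient face $Z(w)$ of dimension at least $s$, with $w>0$, has passed (3). Since $Z\subseteq Y^=$, this gives $Z(w)\subseteq Y^=(w)$, and hence $k\ge s$. Thus $s$ is increased at most $k$ times, which proves the first statement.

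At termination, $k(Z)<s$. Let $\langle w,y\rangle\le\beta$ define a facet of $Z^{\le}$, and let $S$ be the support of $w$. By Theorem 2.2, $|S|\le s$, and $G=Z_S(w_S)$ is an efficient face of dimension $|S|-1$. The last execution of Step 1 listed $G$. Since $G$ spans a hyperplane in $\mathbb R^S$, its listed weight is a positive multiple of $w_S$. By (3), the inequality $\langle w,y\rangle\le\beta$ is valid on $Y^=$. Applying this to every facet gives

$$Z\subseteq Y^=\subseteq Z^{\le}.$$

So every $y\in Y^=$ satisfies $y\le z$ for some $z\in Z$. If $w>0$ and $y\in Y^=(w)$, this forces $y=z$. Hence $Y^=(w)=Z(w)$ for all $w>0$. By Proposition 2.1, $Y^=$ and $Z$ have the same efficient faces. In particular, every efficient extreme point of $Y^=$ belongs to $V$. □

An intermediate polytope $Z$ may have far more efficient faces than $Y^=$ has. This does no harm, because each face is tested as soon as it appears.

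THEOREM 3.2. *The running time of the Subproblem Algorithm is bounded by* (1).

*Proof.* Fix an iteration and a set $S$ examined in Step 1. If $G=Z_S(w_S)$ passes (3), then

$$G=Z_S\cap Y^=_S(w_S).$$

Distinct faces that pass therefore give distinct efficient faces of $Y^=_S$. By Theorem 2.1, at most $M$ faces pass. Thus at most $M+1$ faces are listed for this $S$. Since $|V|\le N$, listing and testing them takes time $M\cdot\mathrm{poly}(L,N)$.

Because $s\le k+1\le p$, the number of sets $S$ in one iteration is at most

$$\sum_{t=0}^{k+1}\binom pt\le\left(\frac{ep}{k+1}\right)^{k+1},$$

where the term $t=0$ accounts for $S=[p]$. By Theorem 3.1 and (2), there are fewer than $2N$ iterations. □

COROLLARY 3.1. *Let $p$ be part of the input.*

(a) *The efficient faces of $Y^=$ can be generated in time $(L+M)^{O(\log(M+1))}$.*

(b) *They can be generated in time $(pN)^{k+1}\mathrm{poly}(L,N)$. For fixed $k$, this is polynomial in $L$ and $N$.*

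(c) *For each fixed $\gamma>0$, they can be generated in time polynomial in $L$ and $M$ on problems with $k+1\ge\gamma p$.*

(d) *If $X$ has $M_X$ efficient faces, these can be generated in time $(L+M_X)^{O(\log(M_X+1))}$.*

*Proof.* By (2), $k+1\le\log_2(M+1)$. Together with $p\le L$ and $N\le M$, this gives (a). For (b), use $M\le N^{k+1}$ and $(e/(k+1))^{k+1}\le e$. In (c), the first factor of (1) is at most $(e/\gamma)^{k+1}\le(M+1)^{\log_2(e/\gamma)}$.

For (d), the inverse image in $X$ of an efficient face $Y^=(w)$ is the efficient face $X(C^Tw)$. Hence $M\le M_X$. Every efficient face of $X$ lies in one of these $M$ inverse images, as one sees by considering a relative interior point. Each inverse image is described by the constraints of $X$ and one further equation. The faces of a polytope given by linear constraints can be listed in time polynomial in the input and their number [21]. Do this for each inverse image and discard repetitions. □

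## 4. Computational limits

We use two standard hypotheses [22]. ETH states that, for some $\varepsilon>0$, satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{\varepsilon\nu})$. SETH implies that there is no $\varepsilon>0$ for which satisfiability of arbitrary CNF formulas $\varphi$ can be decided in time $2^{(1-\varepsilon)\nu}\mathrm{poly}(|\varphi|)$.

All of our lower bounds come from one construction. Let $\varphi$ be a CNF formula with variables indexed by $[\nu]$. We may assume that no clause is empty and that no variable occurs twice in a clause. Choose an integer $h$ with $1\le h\le\nu$. Partition $[\nu]$ into nonempty groups $I_1,\dots,I_h$, each of size at most $\lceil\nu/h\rceil$.

The decision variables are $\lambda\in\mathbb R^h$, $\xi\in\mathbb R^\nu$ and $\tau\in\mathbb R$. Give the positive literal of variable $i$ the *value* $\xi_i$, and its negation the value $\tau-\xi_i$. For $j\in[h]$ and $\alpha\in\{0,1\}^{I_j}$, define the linear function

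$$r_{j\alpha}(\lambda,\xi,\tau)=\lambda_j+\sum_{i\in I_j:\ \alpha_i=0}\xi_i+\sum_{i\in I_j:\ \alpha_i=1}(\tau-\xi_i).$$

Let $P$ be the polyhedron defined by

$$0\le\xi_i\le\tau\qquad\text{for all } i, \tag{4}$$

$$\text{the sum of the literal values in each clause is at least }\tau, \tag{5}$$

$$r_{j\alpha}\ge0\qquad\text{for all } j,\alpha, \tag{6}$$

$$\lambda_1+\dots+\lambda_h+\tau=1. \tag{7}$$

Its face $\tau=0$ is the simplex

$$\Delta=\Big\{(\theta,0,0)\ \Big|\ \theta\ge0,\ \sum_j\theta_j=1\Big\}.$$

On this simplex, $r_{j\alpha}=\theta_j$.

Define problem $\mathrm{MOLP}(\varphi,h)$ by taking $X=P\cap\{\tau\le1\}$ and maximizing the objectives

$$y_{j\alpha}=-2h\,r_{j\alpha}-\tau\qquad\text{for all } j,\alpha.$$

Constraints (4) and (6) imply $\lambda_j+\nu\tau\ge0$. Hence $P$ contains no line, and by (7) the set $X$ is compact. Replacing each variable $\lambda_j$ by $\lambda_j+\nu\tau$ and adding slack variables puts $X$ in the form of Section 2 without changing the outcome set. We have

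$$p\le h\,2^{\lceil\nu/h\rceil},\qquad L=O\big((p|\varphi|)^{c_0}\big) \tag{8}$$

for an absolute constant $c_0$, and the problem can be constructed in time $O((p|\varphi|)^{c_0})$.

PROPOSITION 4.1. *Suppose that $\varphi$ is unsatisfiable. For every $(\lambda,\xi,\tau)\in P$ there is a point $(\theta,0,0)\in\Delta$ such that*

$$r_{j\alpha}(\lambda,\xi,\tau)\ge\theta_j\qquad\text{for all } j,\alpha.$$

*Proof.* Put $m_i=\min\{\xi_i,\tau-\xi_i\}\ge0$. Declare variable $i$ true if $\xi_i>\tau/2$ and false otherwise. This assignment falsifies some clause. A false literal of variable $i$ has value $m_i$, so (5) gives $\sum_i m_i\ge\tau$.

Now put

$$\mu_j=\min_\alpha r_{j\alpha}=\lambda_j+\sum_{i\in I_j}m_i.$$

By (6), $\mu\ge0$. By (7),

$$\sum_j\mu_j=1-\tau+\sum_i m_i\ge1.$$

Take $\theta=\mu/\sum_j\mu_j$. Then $\theta\le\mu$, as required. □

THEOREM 4.1. *Problem $\mathrm{MOLP}(\varphi,h)$ has the following properties.*

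(a) *If $\varphi$ is unsatisfiable, the efficient and the weakly efficient decision sets both equal $\Delta$. The efficient outcome set is the simplex $C\Delta$, which is a face of $Y^=$. Thus*

$$N=h,\qquad k=h-1,\qquad M=M_X=2^h-1.$$

(b) *If $\varphi$ is satisfiable, then $Y^=$ has an efficient extreme point outside $C\Delta$, and $X$ has an efficient extreme point outside $\Delta$.*

*Proof.* (a) By Proposition 4.1, every point of $X$ with $\tau>0$ is strictly worse in every objective than some point of $\Delta$. No point of $\Delta$ dominates another, because the objective values there are $-2h\theta_j$ and $\sum_j\theta_j=1$. By transitivity, no point of $X$ dominates a point of $\Delta$. This proves the first assertion.

The map $C$ is injective on $\Delta$, so $Y^=_E=C\Delta$ is a simplex with $h$ vertices. The smallest face of $Y^=$ containing its barycenter contains the whole simplex. That face is efficient by Proposition 2.1, so it equals $C\Delta$. The counts follow.

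(b) Let $a\in\{0,1\}^\nu$ satisfy $\varphi$, and let $a(j)$ be its restriction to $I_j$. The point $(\lambda,\xi,\tau)=(0,a,1)$ belongs to $X$ and has $r_{j,a(j)}=0$ for all $j$. Define $w\ge0$ by

$$\langle w,y\rangle=\sum_{j=1}^h y_{j,a(j)}.$$

This function has value $-h$ at the outcome of $(0,a,1)$, and value $-2h$ throughout $C\Delta$. Hence the efficient extreme point $\operatorname{lex}(w)$ lies outside $C\Delta$. It is the image of an efficient extreme point of $X$ outside $\Delta$. □

In parts (a) and (b) of the next theorem, the algorithm has to list only the efficient extreme points, although its running time may depend on $M$. The bounds therefore also apply to listing all efficient faces.

THEOREM 4.2. *Let $p$ be part of the input.*

(a) *Under ETH, no algorithm lists the efficient extreme points of $Y^=$ in time $(L+M)^{o(\log(L+M))}$.*

(b) *Let $c$ be a constant, let $f$ be any function, and let $g$ be a function that is unbounded above. Under SETH, no algorithm lists these points in time*

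$$f(k)\;p^{\,k-g(k)}\,(L+M)^c.$$

(c) *Unless $\mathrm P=\mathrm{NP}$, no algorithm lists the efficient extreme points and the maximal efficient faces of $Y^=$ in time polynomial in $L$ and the number of objects listed.*

*Parts* (a) *and* (c) *also hold for the decision set, with $M_X$ in place of $M$.*

*Proof.* In each case, run the supposed algorithm on $\mathrm{MOLP}(\varphi,h)$ with a time limit that suffices whenever $\varphi$ is unsatisfiable. Answer "unsatisfiable" exactly when it halts within this limit and its extreme points are the $h$ vertices of $C\Delta$, or of $\Delta$ in the decision set version. By Theorem 4.1 this answer is correct. It remains to choose $h$ and the limit.

(a) Let $\varphi$ be a 3-CNF formula without repeated clauses, and take $h=\lceil\sqrt\nu\,\rceil$. The construction takes time $2^{O(\sqrt\nu)}$. If $\varphi$ is unsatisfiable, then (8) and Theorem 4.1 give $L+M=2^{O(\sqrt\nu)}$, so the algorithm halts in time $2^{o(\nu)}$. For any fixed $\varepsilon>0$, the limit $2^{\varepsilon\nu/2}$ thus suffices for all large $\nu$. This decides satisfiability in time $O(2^{\varepsilon\nu})$, contrary to ETH.

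(b) We may assume that $c\ge1$. Fix $h$ such that $h-1\ge c_0$ and $g(h-1)\ge c\,c_0$. Let $\varphi$ be any CNF formula with $\nu\ge h$. If it is unsatisfiable, then $k=h-1$ and $M$ are constants. By (8), construction and execution together take time at most

$$p^{\,h-1}\mathrm{poly}(|\varphi|)\le 2^{(1-1/h)\nu}\,\mathrm{poly}(|\varphi|).$$

Using this as the limit contradicts SETH.

(c) Take $h=\nu$, so that $p=2\nu$ and $L$ is polynomial in $|\varphi|$. If $\varphi$ is unsatisfiable, the output consists of $\nu$ extreme points and one maximal face. A polynomial limit therefore suffices. □

REMARK 4.1. For methods that construct an inequality description of $Y^=-\mathbb R^p_+$, no complexity hypothesis is needed. Let $\varphi$ be unsatisfiable. For each $a\in\{0,1\}^\nu$, the inequality

$$\sum_j y_{j,a(j)}\le-2h$$

is valid for this polyhedron. The face that it defines contains $C\Delta$, whose projection onto the $h$ coordinates involved has dimension $h-1$. It also recedes in each of the other $p-h$ negative coordinate directions. It is therefore a facet. For 3-CNF formulas and $h=\lceil\sqrt\nu\,\rceil$, this gives at least $2^\nu=(L+M)^{\Omega(\log(L+M))}$ facets. Theorem 4.2 shows that, under ETH, avoiding these facets cannot improve the order of the exponent.

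We close this section with the problem studied in [12, 13].

THEOREM 4.3. *Let a nonempty pointed polyhedron be given by rational inequalities of encoding length $L$, and let $M$ be the number of its bounded faces. These faces can be listed in time $(L+M)^{O(\log(M+1))}$. Under ETH, even the vertices cannot be listed in time $(L+M)^{o(\log(L+M))}$.*

*Proof.* For the upper bound, take the negatives of the slacks as objectives. The slack map is injective because the polyhedron is pointed.

If $x'$ dominates $x$, then $x-x'$ is a nonzero recession direction. In that case $x$ is a relative interior point of a half-line in the polyhedron, so the smallest face containing $x$ is unbounded. Conversely, if that face has a nonzero recession direction $u$, then $x-\varepsilon u$ is feasible and dominates $x$ for small $\varepsilon>0$. Thus the efficient set is the union of the bounded faces.

Bound the total slack by a number of polynomial encoding length that exceeds its value at every vertex. This produces a polytope. Its efficient set is unchanged, since a dominating point has smaller total slack. Its efficient faces are the original bounded faces, and Corollary 3.1(a) applies.

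For the lower bound, use the polyhedron $P$ defined by (4)–(7). Suppose that $\varphi$ is unsatisfiable and that $(\lambda,\xi,\tau)\in P$ has $\tau>0$. Choose $\theta$ by Proposition 4.1. The nonzero vector $(\lambda-\theta,\xi,\tau)$ satisfies (4)–(6) and the homogeneous form of (7), so it is a recession direction. Hence $(\lambda,\xi,\tau)$ is a relative interior point of a half-line in $P$ starting at $(\theta,0,0)$, and it lies in no bounded face. The bounded faces of $P$ are thus exactly the $2^h-1$ faces of $\Delta$.

If instead $a$ satisfies $\varphi$, the equations $r_{j,a(j)}=0$, $j\in[h]$, define a nonempty face of $P$ that misses $\Delta$. This face has a vertex because $P$ is pointed. The time limit argument of Theorem 4.2(a) completes the proof. □

## 5. Conclusions

The size of the efficient outcome set does control the work needed to generate it, for any number of objectives. When all efficient faces are counted, the dependence is quasi-polynomial, and under ETH the order of the exponent cannot be improved. When only extreme points and maximal faces are counted, no polynomial bound is possible unless $\mathrm P=\mathrm{NP}$.

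The dimension $k$ of the efficient set plays the role usually given to the number of objectives. Subproblems with at most $k+1$ objectives determine all facets of $Y^=-\mathbb R^p_+$, and the efficient faces of an inner approximation show when enough subproblems have been examined. Under SETH, the resulting factor $p^{k+O(1)}$ is unavoidable.

These are worst-case results, and we have not tested the algorithm numerically. They also do not settle the separate problem of converting between the vertex and facet descriptions of a bounded polytope.
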